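# Fundamental limits of core density control with lossy and delayed ice pellets in a linear transport model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuel pellets reach a tokamak plasma late, with uncertain mass, and sometimes not at all. This paper determines how accurately such an actuator can regulate the core density. We consider linear time-invariant transport, a fixed deposition shape outside the core, launch slots every $T$ time units, a dead time $d\in[T,1]$, and independent losses with probability $q$. Pellet masses and arrival times are random and are measured exactly on arrival. For small $T$ and references well inside the range of the injector, the smallest achievable root-mean-square error lies between $c\sqrt T e^{-C\Lambda}$ and $C\sqrt T e^{-c\Lambda}$, with an explicit $\Lambda(T,d,q)$. For a dead time of a fixed number of slots, this gives $\exp(-\Theta(T^{-1/3}))$ without losses and $\exp(-\Theta(T^{-1/4}))$ at any fixed positive loss probability. For a fixed dead time, the error is of order $\sqrt T$. The lower bound holds for every causal controller, including mixed-integer predictive control with full state information. The upper bound is attained by one integrate-and-fire neuron with an explicit self-feedback filter.

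## I. INTRODUCTION

The power produced by a tokamak depends strongly on the particle density in the plasma core. In reactor-size machines, this density will be sustained by pellets of frozen fuel, because neutral gas does not get past the edge. A centrifuge offers a launch slot at fixed intervals, and the controller can only decide whether to use it. The actuator is also imperfect. According to [1], the flight time at ASDEX Upgrade spans almost six slots. ITER is expected to lose up to 15% of its pellets, with about 10% uncertainty in the mass of the others.

Several controllers account for the discrete nature of pellets. Mixed-integer model predictive control (MPC) can include delay and uncertainty, but is expensive to run [3], [4]. Jansen, Petri, van Berkel and Heemels [1] proposed an integrate-and-fire controller as a cheap alternative. For a first-order plant without delay or loss, they proved an ultimate error bound equal to the density jump of one pellet. They obtained similar bounds for first-order sigma-delta modulation in [2]. General rounding methods for partial differential equations also give errors proportional to the slot period [6]. Graded spikes can remove the residual error [5], but a pellet injector has a fixed pellet size. The combination of delay, loss and jitter, and richer plasma models, are left open in [1].

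In a first-order model, the output jumps at every pellet, so an error of half a jump is unavoidable. The core density does not jump. In the ITER study [4], for example, pellets are deposited near normalised radius 0.8, while the controlled region ends at 0.4. This raises the question of how accurately the core density can be controlled at all, and whether online optimisation is needed to reach that accuracy.

We answer this question, up to constants in the exponent, for linear time-invariant transport, a fixed deposition shape, independent random pellets, and exact measurement of their arrivals. For slot period $T$, dead time $d$ and loss probability $q$, the answer is governed by

$$
\Lambda:=\min\left\{\left(\frac{\ln(1/q)}{T}\right)^{1/4},\ \left(\frac{\ln^2(e+d^{4/3}/T)}{d}\right)^{1/3},\ \frac1d\right\}.\tag{1}
$$

Our first contribution is a proof that, for small $T$ and references well inside the range of the injector, no causal controller has a root-mean-square (RMS) error below $c\sqrt T e^{-C\Lambda}$. The second is a single-neuron controller with error at most $C\sqrt T e^{-c\Lambda}$. The third is that this controller reproduces time-varying fuelling commands with the same accuracy, so that it can be placed inside a robust density feedback loop.

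The controller builds on high-order sigma-delta modulation [7] and on Güntürk's idea of raising the order while controlling the $\ell^1$ norm of the feedback filter [8], [9]. Those works, and the lower bounds in [10], concern bandlimited signals and pulses that are delivered exactly and at once. For such perfect pulses, the exponent $1/3$ can be anticipated from [8]. Our treatment of the delay uses the truncated inverse of minimum-variance control [11]. The complex-analytic step of the lower bound adapts the subarc estimates of Borwein and Erdélyi [12], which also produce an exponent $1/3$ in trace reconstruction [13], [14]. To our knowledge, the law (1), including the exponent $1/4$ and the squared logarithm, is new.

## II. PRELIMINARIES

For a random variable $X$, we write $\|X\|_p:=(\mathbb E|X|^p)^{1/p}$. Signals and sequences vanish at negative times, $*$ denotes convolution, and $z_+:=\max(z,0)$. For a stable transfer function $K$, we write $K\xi$ for the response to the input $\xi$, and $\|K\|$ for the total variation norm of its impulse response measure. This norm is submultiplicative. The projection onto an interval $W$ is $\Pi_W$, and $\mathrm{sat}_\gamma:=\Pi_{[-\gamma,\gamma]}$.

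The letters $c$ and $C$ denote positive constants that may change from line to line. All constants may depend on the fixed data of Section III: the transport coefficients, the deposition shape, the core radius, the mass distribution of a delivered pellet, $q_0$ and $\gamma$. They do not depend on $T$, $d$, $q$, the jitter distribution, the reference or the initial profile.

## III. HYBRID MODEL FOR THE DENSITY PROFILE WITH IMPERFECT PELLETS

Time is measured in a fixed unit, such as the particle confinement time. Between pellet arrivals, the density at normalised radius $\rho\in[0,1]$ flows according to

$$
\partial_t n_e=\frac1\rho\,\partial_\rho\big[\rho\,(D\,\partial_\rho n_e+Vn_e)\big],\qquad n_e(t,1)=0,\tag{2}
$$

with no flux through the axis, cf. [15]. The diffusivity $D>0$ and the pinch velocity $V$ are arbitrary continuous functions of $\rho\in[0,1]$. The initial profile is deterministic and square integrable. The output is the mean core density

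$$
y(t):=\frac{2}{\rho_c^2}\int_0^{\rho_c}n_e(t,\rho)\,\rho\,\mathrm d\rho,\tag{3}
$$

and the error with respect to a reference $r$ is $x:=r-y$.

At time $kT$, $k\ge0$, the controller chooses $u_k\in\{0,1\}$. A pellet launched in that slot arrives at

$$
t_k:=(k+N-1+J_k)T,\tag{4}
$$

where $N\ge1$ is an integer and $J_k\in[0,1)$ is the jitter. We call $d:=NT$ the dead time. It runs from a launch to the first slot at which the outcome is known, so instantaneous flight corresponds to $d=T$. On arrival, the profile jumps as

$$
n_e^+=n_e+Tu_k\theta_kS.\tag{5}
$$

The deposition shape $S\ge0$ is bounded, has positive integral, and is supported in $[\rho_s,1]$, with $0<\rho_c<\rho_s<1$.

The relative mass $\theta_k$ equals $0$ with probability $q\in[0,q_0]$, where $q_0\in(0,1)$ is fixed. Otherwise it is drawn from a fixed distribution on $[\theta_-,1]$, with $\theta_->0$. The $J_k$ have a common, arbitrary distribution, and all $\theta_k$ and $J_k$ are independent. We write $\bar\theta:=\mathbb E\theta_k$.

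Let $\mathcal F_k$ be generated by $(\theta_j,J_j)$, $0\le j\le k$, and an independent random seed. A controller is *causal* if every $u_k$ is $\mathcal F_{k-N}$-measurable. This includes every controller that knows the model and the entire profile history before time $kT$.

Let $g$ be the output of (2) started from the profile $S$, let $G$ be its Laplace transform, and let $y_0$ be the free response. Then

$$
y(t)=y_0(t)+T\sum_{k\ge0}u_k\theta_k\,g(t-t_k).\tag{6}
$$

We scale $S$ so that $G(0)=1$. Together with the factor $T$ in (5), this only fixes the unit of density: a full pellet in every slot gives mean core density 1. The analysis uses only the following properties of the plant.

**Lemma 1.** *We have $g\ge0$, and there is $\lambda\in(0,\frac12]$ such that $g$ and $y_0$ are $O(e^{-2\lambda t})$ and*

$$
|G(s)|\le Ce^{-c\sqrt{|s|}}\quad\text{for }\operatorname{Re}s\ge-\lambda,\tag{7}
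$$

$$
G(s)\ge e^{-C\sqrt s}\quad\text{for real }s\ge0.\tag{8}
$$

Finally, the injector needs room to fuel both more and less than required. We fix a margin $\gamma>0$ such that

$$
W:=[\,2\gamma,\ (1-q_0)\theta_--2\gamma\,]\tag{9}
$$

has positive length, and consider references $r\in W$.

## IV. NEUROMORPHIC CONTROLLER

The input of the neuron is a *command* $w$, the particle flux that one would request from an ideal continuous valve with the same dead time. We require that $w=0$ on $[0,d)$, that $w(t)\in W$ for $t\ge d$, and that the restriction of $w$ to $[0,kT+d)$ is $\mathcal F_{k-N}$-measurable. The ideal valve would produce $y_w:=y_0+g*w$.

The membrane potential $\xi$ starts at 0 and records fuel that has been requested but has not arrived:

$$
\dot\xi=v:=w+\mathrm{sat}_\gamma(K\xi),\qquad \xi^+=\xi-Tu_k\theta_k\ \text{ at }t=t_k.\tag{10}
$$

The controller thus needs the mass and time of each arrival. In the model, both can be read from the jump in the total particle content.

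The self-feedback filter $K$ has an integer order $m\ge0$. For $m=0$, we set $K=0$. For $m\ge1$, with $a:=m^2$,

$$
K(s):=e^{-sd}\,\frac{\sum_{i=0}^{m-1}p^{(i)}(d)\,s^{m-i}}{(s+a)^m},\qquad p(t):=\sum_{j=1}^m\binom mj\frac{a^jt^{j-1}}{(j-1)!}.\tag{11}
$$

Because of the factor $e^{-sd}$, the signal $v$ is known $d$ time units in advance. The neuron fires when the predicted potential, corrected for the pellets in flight, is positive:

$$
u_k=1\iff X_k:=\frac1T\Big(\xi(kT^-)+\int_{kT}^{kT+d}v\,\mathrm dt\Big)-\bar\theta\sum_{j=k-N+1}^{k-1}u_j>0.\tag{12}
$$

By induction over the slots, (10)–(12) define a causal controller. There is at most one arrival per slot, so solutions exist for all $t\ge0$ and Zeno behaviour is excluded.

For $m=0$, this is a first-order sigma-delta modulator that replaces lost pellets. For larger $m$, the filter moves the fuelling error to frequencies that barely reach the core. The saturation keeps the loop stable during arbitrarily long runs of losses.

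## V. MAIN ANALYSIS

Set $R:=d^{4/3}/T$ and $\ell:=\ln(e+R)$. Then $\Lambda$ in (1) is the smallest of

$$
\Lambda_1:=\big(\ln(1/q)/T\big)^{1/4},\qquad\Lambda_2:=(\ell^2/d)^{1/3},\qquad\Lambda_3:=1/d,\tag{13}
$$

with $\Lambda_1=\infty$ if $q=0$.

**Theorem 1.** *Consider system (2)–(5), and assume that the mass of a delivered pellet has positive variance. There are constants $T_0,c,C>0$ such that, for all $T\le T_0$, $d=NT\le1$, $q\in[0,q_0]$ and $r\in W$, every causal controller satisfies*

$$
\liminf_{t_f\to\infty}\frac1{t_f}\int_0^{t_f}\|x(t)\|_2\,\mathrm dt\ \ge\ c\sqrt T\,e^{-C\Lambda}.\tag{14}
$$

**Theorem 2.** *Consider system (2)–(5) with controller (10)–(12). There are constants $\varepsilon,c,C>0$ such that, for all $d=NT\le1$, all $q\in[0,q_0]$ and every command $w$, the order $m=\lfloor\varepsilon\Lambda\rfloor$ gives*

$$
\sup_{t\ge0}\|y(t)-y_w(t)\|_2\ \le\ C\sqrt T\,e^{-c\Lambda}.\tag{15}
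$$

*In particular, if $w(t)=r\in W$ for $t\ge d$, then $\limsup_{t\to\infty}\|x(t)\|_2\le C\sqrt Te^{-c\Lambda}$.*

The proofs are given in the Appendix. Under the assumptions of Theorem 1, exact online optimisation can therefore improve on the neuron only through the constants $c$ and $C$.

The neuron contains no model of the plasma, since the plant enters only through the choice of $\varepsilon$. The command need not be smooth, so ramps and steps within $W$ are covered. A gas gun with preparation time $T$ can imitate the slots, so Theorem 2 applies to it as well.

The command can also be generated from the measured density. This removes offsets and tolerates a rough model.

**Corollary 1.** *Suppose that an unknown constant $y_b$, with $r-y_b\in W$, is added to the core density. Let $\hat g\in L^1(0,\infty)$ be a model with $\hat G_0:=\int\hat g$ and $\Delta:=\hat G_0-\|g-\hat g\|_{L^1}>0$. Use the controller of Theorem 2 with*

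$$
w(t+d)=\Pi_W\Big(\big[r-y(t)+(\hat g*w)(t)\big]/\hat G_0\Big).\tag{16}
$$

*Then $\limsup_{t\to\infty}\|x(t)\|_2\le(1+1/\Delta)\,C\sqrt Te^{-c\Lambda}$.*

**Remark 1.** Theorem 1 needs random masses, but (15) is also sharp for the perfect actuator of [1], where $\theta_k=1$, $J_k=0$, $N=1$ and $\Lambda$ is of order $T^{-1/3}$. Suppose that every constant command has a pellet train with $\sup_t|y-y_w|\le\epsilon$. Commands at distance at most $\epsilon$ then give outputs at distance at most $3\epsilon$. If all such pairs have equal trains, one train serves all of $W$, and $2\epsilon$ is at least the length of $W$. Otherwise, Lemma 2 in the Appendix, with $n=\kappa=1$, applies to the difference of two trains from the first slot at which they differ. In both cases $\epsilon\ge\exp(-CT^{-1/3})$.

## VI. OPERATING REGIMES

For small $T$ and fixed $q$, the law (1) contains four regimes.

| Losses | Dead time | Order of $\Lambda$ | Limiting effect |
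|---|---|---|---|
| $q=0$ | $d=NT$, $N$ fixed | $T^{-1/3}$ | deviation of a single pellet |
| $q>0$ | $T\le d\le T^{3/4}$ | $T^{-1/4}$ | rare runs of lost pellets |
| any | $T^{3/4}\le d\le1/\ln(1/T)$ | $(\ell^2/d)^{1/3}$ | finite capacity for late corrections |
| any | $1/\ln(1/T)\le d\le1$ | $1/d$ | diffusion during the dead time |

The exponent $1/4$ has a simple origin. A run of $n$ losses has probability $q^n$. The resulting gap cannot be hidden from the core to better than $\exp(-C(nT)^{-1/3})$, whatever is fired afterwards. The two exponents balance when $n$ is of order $T^{-1/4}$.

With losses, a dead time of up to $T^{-1/4}$ slots changes only the constant in the exponent. A dead time that stays fixed as the injector gets faster is far more costly, since the error then decreases only as $\sqrt T$. These are scaling laws, and we have not evaluated the constants for a particular device.

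## VII. CONCLUSIONS

For linear time-invariant transport with exactly measured arrivals, we determined the best achievable core density error under pellet loss, mass variation, jitter and delay, up to constants in the exponent. One neuron with a saturated linear self-feedback attains it. The following questions remain open.

*a) Constants.* Sharp constants in (14) and (15) would indicate which order $m$ to use on a given machine.

*b) Measurement noise.* Theorem 1 remains valid with noisy sensors, but Theorem 2 relies on exact arrival data.

*c) Richer plasma models.* Nonlinear transport and random deposition shapes, as in [4], are not covered.

*d) Edge limit.* The controller shapes the core error and does not enforce a bound on the edge density.

## APPENDIX

### Proof of Lemma 1

Let $\Phi'=V/D$ and $\mu:=\rho e^{-\Phi}$. In the variable $e^\Phi n_e$, the flow (2) is generated by $-A$, where $Af:=-\mu^{-1}(\mu Df')'$. This operator is self-adjoint on $L^2(\mu\,\mathrm d\rho)$, whose norm and inner product we use in this proof. The Poincaré inequality on the disc gives $A\ge2\lambda$ for some $\lambda\in(0,\frac12]$.

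With $b:=e^\Phi S$ and $\chi:=2\rho_c^{-2}\mathbf 1_{[0,\rho_c]}$, we have $g(t)=\langle e^{-tA}b,\chi\rangle$. This gives the decay of $g$, and likewise that of $y_0$. The maximum principle gives $g\ge0$.

For (7), we use an exponential weight, as in [16]. Let $f:=(s+A)^{-1}b$, $\psi:=\omega(\rho_s-\rho)_+$ with $\omega\ge0$, $z:=e^\psi f$, and $Q:=\int\mu D|z'|^2\ge2\lambda\|z\|^2$. Testing $(s+A)f=b$ with $e^{2\psi}f$, and using $\psi=0$ on the support of $b$, gives

$$
\big|s\|z\|^2+Q\big|\le\|b\|\|z\|+C\omega^2\|z\|^2+C\omega\|z\|\sqrt Q.
$$

For $\operatorname{Re}s\ge-\lambda$, the left-hand side is at least $Q/2$ and at least $|s|\|z\|^2-Q$. It is therefore at least $(|s|\|z\|^2+Q)/5$. Taking $\omega=c\sqrt{|s|}$ with $c$ small absorbs the last two terms and yields $\|z\|\le C$. Hence $|G(s)|=|\langle e^{-\psi}z,\chi\rangle|\le Ce^{-\omega(\rho_s-\rho_c)}$.

For (8), let $\phi_s$ be the regular solution of $(\mu D\phi_s')'=s\mu\phi_s$ with $\phi_s(0)=1$. It is nondecreasing. The function $\zeta:=e^{-\Phi}D\phi_s'/\phi_s$ satisfies $\zeta(0)=0$ and $\zeta'\le se^{-\Phi}-\zeta^2e^\Phi/D$. Thus $\zeta\le C\sqrt s$ and $1\le\phi_s\le e^{C\sqrt s}$. For $\rho\le\rho'$, the Green's function of $s+A$ equals

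$$
\phi_s(\rho)\,\phi_s(\rho')\int_{\rho'}^1\frac{\mathrm d\tilde\rho}{\mu D\phi_s^2}.
$$

This is at least $e^{-2C\sqrt s}$ times its value at $s=0$. Integrating against $\chi$ and $b$ proves (8). ∎

### Proof of Theorem 1

**A fuel deficit cannot be hidden from the core**

For a function $f$, let $I(f):=\int_0^\infty e^{-t}|f(t)|\,\mathrm dt$.

**Lemma 2.** *Let $n\ge1$ be an integer, $h:=nT\le1$, $\kappa\in(0,1]$ and $\beta:=\ln(4/\kappa)$. Let $(\nu_j)_{j\ge0}$ satisfy $|\nu_j|\le T$ for all $j$, $\nu_j\ge0$ for $j<n$, and $\sum_{j<n/2}\nu_j\ge\kappa h$. Then $f(t):=\sum_j\nu_j\,\mathbb Eg(t-jT-J_0T)$ satisfies*

$$
I(f)\ge\exp\big(-C[(\beta^2/h)^{1/3}+\beta]\big),\tag{17}
$$

$$
I(f)\ge\kappa\,e^{-C/h}\qquad\text{if }n\ge2.\tag{18}
$$

*Proof.* The Laplace transform of $f$ is $\hat\nu G_J$, where $\hat\nu(s):=\sum_j\nu_je^{-sjT}$ and $G_J(s):=G(s)\,\mathbb Ee^{-sJ_0T}$. For $\operatorname{Re}s\ge1$,

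$$
|\hat\nu(s)|\le T+1/\operatorname{Re}s,\qquad|G_J(s)|\le1,\qquad|\hat\nu(s)G_J(s)|\le I(f).\tag{19}
$$

At $s_1:=2\beta/h\ge2$, the initial terms dominate:

$$
\hat\nu(s_1)\ge\kappa he^{-\beta}-(T+1/s_1)e^{-2\beta}\ge he^{-2\beta}.\tag{20}
$$

Consider the circle $s(\varphi):=s_1-(s_1-1)e^{i\varphi}$, $|\varphi|\le\pi$. On it, $\operatorname{Re}s\ge\max\{1,(1-\cos\varphi)/h\}$. Hence

$$
\ln\frac{|\hat\nu|}{h}\le\ln\Big(1+\frac1{1-\cos\varphi}\Big),\tag{21}
$$

and the right-hand side is nonnegative and integrable.

Let $\varphi_0:=\min\{1,(\beta h)^{1/3}\}$ and $s_2:=1+(s_1-1)\varphi_0$. The Poisson kernel of the disc at $s_2$, with respect to $\mathrm d\varphi/2\pi$, is at least $1/(2\varphi_0)$ on $|\varphi|\le\varphi_0$. The function $\ln|G_J|$ is subharmonic and nonpositive. Using (8) and $Ts_2\le2\beta$, we obtain

$$
\int_{-\varphi_0}^{\varphi_0}\ln\frac1{|G_J|}\,\mathrm d\varphi\le4\pi\varphi_0\ln\frac1{G_J(s_2)}\le C\varphi_0(\sqrt{s_2}+\beta).\tag{22}
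$$

Now apply the sub-mean value inequality to $\ln(|\hat\nu|/h)$. We use (20) at the centre, (19) and (22) on the arc $|\varphi|\le\varphi_0$, and (21) elsewhere. This gives

$$
-4\pi\beta\le C+2\varphi_0\ln\big(I(f)/h\big)+C\varphi_0(\sqrt{s_2}+\beta).
$$

Thus $\ln(1/I(f))\le\ln(1/h)+C(\beta/\varphi_0+\sqrt{s_2})$. Each of these three terms is at most $C[(\beta^2/h)^{1/3}+\beta]$, which proves (17).

On $[0,h)$, only the nonnegative terms $j<n$ contribute to $f$. If $n\ge2$ and $j<n/2$, then $(j+J_0)T\le2h/3$. Hence $I(f)\ge e^{-1}\kappa h\int_0^{h/3}g$. For real $s\ge0$,

$$
\int_0^{h/3}g\ \ge\ G(s)-e^{-sh/3}\ \ge\ e^{-C\sqrt s}-e^{-sh/3}.
$$

Choosing $\sqrt s=3(C+1)/h$ proves (18). ∎

**Selecting a window of slots**

Fix a causal controller and an integer $n$ with $h=nT\le1$. If the left-hand side of (14) is at least $\gamma$, there is nothing to prove. Otherwise, take any $\epsilon\le\gamma$ strictly above it. Define

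$$
U_k:=\frac1{\lceil n/2\rceil}\sum_{0\le j<n/2}\mathbb Eu_{k+j},\qquad I_k:=\int_0^\infty e^{-t}\,\|x((k+N-1)T+t)\|_2\,\mathrm dt.
$$

Along a sequence of horizons tending to infinity, the time average of $\|x\|_2$ is below $\epsilon$. That of $\mathbb Ey$ is then at least $r-\epsilon\ge\gamma$. By (6), $g\ge0$ and $\int g=1$, the average of $U_k$ over the slots in such a horizon is at least $\gamma-o(1)$. Since $x$ is bounded and $T/(1-e^{-T})\le2$, the average of $I_k$ is at most $2\epsilon+o(1)$.

Consequently, some $k$ satisfies $U_k-\gamma I_k/(8\epsilon)\ge\gamma/2$. As $U_k\le1$, this $k$ has

$$
U_k\ge\gamma/2,\qquad I_k\le8\epsilon/\gamma.\tag{23}
$$

**Changing the law of the pellets in the window**

Let $Z\ge0$ be a function of $\theta_k,\dots,\theta_{k+n-1}$ with $\mathbb EZ=1$, and set

$$
\nu_j:=T\,\mathbb E[(1-Z)u_{k+j}\theta_{k+j}],\qquad j\ge0.
$$

Then $|\nu_j|\le T$. Pellets launched before slot $k$ are independent of $Z$, and $J_{k+j}$ is independent of $(Z,u_{k+j},\theta_{k+j})$. By (6), the function $f$ of Lemma 2 therefore equals

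$$
f(t)=\mathbb E\big[(Z-1)\,x((k+N-1)T+t)\big].
$$

The Cauchy–Schwarz inequality and (23) give

$$
\epsilon\ge c\,I(f)/\|Z\|_2.\tag{24}
$$

It remains to choose $n$ and $Z$.

**The case $\Lambda=\Lambda_1$**

Since $R\le N$, we have $\Lambda_1\le\Lambda_2\le CT^{-1/3}$. Thus $\ln(1/q)=T\Lambda_1^4\le C\Lambda_1$. Take $n:=\lceil\Lambda_1/\ln(1/q)\rceil$. Then $\Lambda_1^{-3}\le h\le\Lambda_1^{-3}+T\le1$ for $T\le T_0$. Let

$$
Z:=q^{-n}\,\mathbf 1\{\theta_k=\dots=\theta_{k+n-1}=0\},
$$

so that $\|Z\|_2=q^{-n/2}\le e^{C\Lambda_1}$. For $j<n$, we have $\nu_j=T\bar\theta\,\mathbb Eu_{k+j}\ge0$. By (23), Lemma 2 applies with $\kappa=\bar\theta\gamma/4\ge c$. Now (17) and (24) give $\epsilon\ge ce^{-C\Lambda_1}$.

**The cases $\Lambda=\Lambda_2$ and $\Lambda=\Lambda_3$**

Take $n=N$, so that $h=d$. For $\eta\in(0,1]$, let

$$
Z:=\prod_{j=k}^{k+N-1}\big(1-\eta(\theta_j-\bar\theta)\big),\qquad\|Z\|_2\le e^{\eta^2N/2}.
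$$

The decisions $u_k,\dots,u_{k+N-1}$ are $\mathcal F_{k-1}$-measurable. Hence $\nu_j=T\eta\operatorname{Var}(\theta_0)\,\mathbb Eu_{k+j}\ge0$ for $j<N$. The variance assumption and $q\le q_0$ give $\operatorname{Var}(\theta_0)\ge c$, so Lemma 2 applies with $\kappa=c\eta$.

If $\Lambda=\Lambda_2$, choose $\eta:=\min\{1,R^{-1/2}\}$. Then $\eta^2N\le d^{-1/3}\le\Lambda_2$ and $\beta\le C\ell$. Moreover, $\Lambda_2\le\Lambda_3$ means $\ell\le1/d$, which implies $\ell\le\Lambda_2$. So (17) and (24) give $\epsilon\ge ce^{-C\Lambda_2}$.

If $\Lambda=\Lambda_3$, then $\ell\ge1/d$, which excludes $N=1$ for $T\le1/2$. Choose $\eta:=N^{-1/2}\ge\sqrt T$. Then (18) and (24) give $\epsilon\ge c\sqrt Te^{-C/d}$.

Letting $\epsilon$ decrease to the left-hand side of (14) completes the proof. ∎

### Proof of Theorem 2

**Bounds on the membrane potential**

**Lemma 3.** *For every order $m$, every command and all $t,z\ge0$,*

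$$
\mathbb P(|\xi(t)|>Tz)\le Ce^{-c\min\{z,\,z^2/N\}},\tag{25}
$$

$$
\mathbb P(|\xi(t)|>Tz)\le q^{cz}\qquad\text{if }z\ge6N.\tag{26}
$$

*In particular, $\|\xi(t)\|_4\le CT\sqrt N\le C\sqrt T$.*

*Proof.* Let $V_k:=T^{-1}\int_0^{kT+d}v\,\mathrm dt$ and $v_k:=V_{k+1}-V_k$. By (9) and (10),

$$
\gamma\le v_k\le\bar v:=(1-q_0)\theta_--\gamma\le\bar\theta-\gamma.
$$

The sequence $M_k:=\sum_{j\le k}u_j(\theta_j-\bar\theta)$ is a martingale with increments bounded by 1. From (12),

$$
X_k=V_k-\bar\theta\sum_{j<k}u_j-M_{k-N}.
$$

In particular, $X_0=0$ and $|X_{k+1}-X_k|\le2$. Define also

$$
Y_k:=V_k-\sum_{j<k}u_j\theta_j=X_k-(M_{k-1}-M_{k-N}).
$$

We have $\xi=0$ before time $(N-1)T$. For $t\in[(k+N-1)T,(k+N)T)$,

$$
Y_k-2\le\xi(t)/T\le Y_k.\tag{27}
$$

Suppose that $|X_k|>z+2$, and let $k-n$ be the first index of the run of equal decisions that ends with $u_k$. Then $|X_{k-n}|\le2$, so $n\ge1$. Throughout this run, the drift $v_j-\bar\theta u_j$ is at most $-\gamma$ if $X_k>0$, and at least $\gamma$ if $X_k<0$. Hence $|M_{k-N}-M_{k-N-n}|\ge z+\gamma n$. Azuma's inequality gives

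$$
\mathbb P(|X_k|>z+2)\le\sum_{n\ge1}2e^{-(z+\gamma n)^2/(2n)}\le Ce^{-\gamma z}.
$$

It also gives $\mathbb P(|X_k-Y_k|>z)\le2e^{-z^2/(2N)}$. With (27), this proves (25).

For (26), note that $Y_0=0$, $Y_{k+1}=Y_k+v_k-u_k\theta_k$ and $|X_k-Y_k|\le N-1$. Thus $u_k=0$ whenever $Y_k\le1-N$, and $u_k=1$ whenever $Y_k\ge N$. It follows that

$$
-N\le Y_k\le N+1+O_k,\qquad O_k:=\max_{0\le n\le k}\ \sum_{j=k-n}^{k-1}(\bar v-\theta_j).
$$

By (27), $|\xi(t)|>Tz$ with $z\ge6N$ forces $O_k>z/2$. If $q=0$, then $O_k=0$ and we are done.

If $q>0$, there is $\zeta\ge c\ln(1/q)$ with $\mathbb Ee^{\zeta(\bar v-\theta_0)}\le1$. Indeed, for $\zeta=\frac12\ln(1/q)$ this expectation is at most $q^{1/2}+q^{\gamma/2}$, which suffices for $q$ below a constant. For the remaining $q$, Hoeffding's lemma allows $\zeta=8\gamma$. The maximal inequality for nonnegative supermartingales now gives $\mathbb P(O_k>z/2)\le e^{-\zeta z/2}$, which proves (26). ∎

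**Bounds on the filter**

For $m\ge1$, define

$$
H(s):=\Big(\frac s{s+a}\Big)^m,\qquad P(s):=1+\int_0^dp(t)e^{-st}\,\mathrm dt.
$$

For $m=0$, set $H=P=1$.

**Lemma 4.** *We have $s-K=sHP$, and there are constants $c_1,C_1>0$ with*

$$
\|P\|\le e^{2\sqrt{m^3d}},\qquad\|K\|\le B:=C_1m^3e^{2\sqrt{m^3d}},\qquad\|sGH\|\le Ce^{-c_1m}.\tag{28}
$$

*Proof.* Let $m\ge1$. For $\operatorname{Re}s>0$, we have $1/H=1+\int_0^\infty pe^{-st}\,\mathrm dt$. Therefore

$$
1-HP=H\int_d^\infty pe^{-st}\,\mathrm dt=He^{-sd}\sum_{i=0}^{m-1}\frac{p^{(i)}(d)}{s^{i+1}}=\frac Ks.
$$

Since $\binom mja^j\le m^{3j}/j!$ and $\sum_jz^j/(j!)^2\le e^{2\sqrt z}$, we obtain the bound on $\|P\|$, as well as $p(d)\le m^3e^{2\sqrt{m^3d}}$.

Next, write $K=s(1-P)+s(1-H)P$. As $p$ is nonnegative and nondecreasing, $\|s(1-P)\|=2p(d)$. It remains to show that $\|s(1-H)\|\le Cam$. Expanding

$$
s(1-H)=a\sum_{j=1}^m\Big(1-\frac a{s+a}\Big)^j
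$$

shows that its impulse response is $am\,\delta(t)-a^2e^{-at}L(at)$, where

$$
L(t):=L^{(2)}_{m-1}(t)=\sum_{j=0}^{m-1}\binom{m+1}{j+2}\frac{(-t)^j}{j!}
$$

is a Laguerre polynomial. We therefore need

$$
\int_0^\infty e^{-t}|L(t)|\,\mathrm dt\le Cm.\tag{29}
$$

Cesàro bounds of this type go back to Hille [18], and we give a direct argument. On $[0,1/m]$, the explicit sum gives $|L|\le em^2$, so this interval contributes at most $em$. For the rest, we use the connection formula [17, §18.18]

$$
L^{(2)}_{m-1}=\sum_{j=0}^{m-1}\binom{j-1/4}{j}L^{(5/4)}_{m-1-j},\qquad0<\binom{j-1/4}{j}\le C(j+1)^{-1/4}.
$$

The polynomials on the right are orthogonal for the weight $t^{5/4}e^{-t}$, with squared norms at most $Cm^{5/4}$ [17, §18.3]. Hence $\int_0^\infty t^{5/4}e^{-t}L(t)^2\,\mathrm dt\le Cm^{7/4}$. Since $\int_{1/m}^\infty t^{-5/4}\,\mathrm dt=4m^{1/4}$, the Cauchy–Schwarz inequality proves (29).

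Finally, let $\operatorname{Re}s\ge-\lambda$. As $\lambda\le a/2$, we have $|H(s)|\le1$. If $|s|\le a/3$, then $|H(s)|\le2^{-m}$, and otherwise $\sqrt{|s|}\ge m/2$. In both cases, (7) gives

$$
|sG(s)H(s)|\le Ce^{-c_1m}e^{-c\sqrt{|s|}}.
$$

This also holds for $m=0$. Inverting the Laplace transform along $\operatorname{Re}s=-\lambda$ bounds the impulse response by $Ce^{-c_1m}e^{-\lambda t}$. The other claims are trivial for $m=0$. ∎

**Splitting the error**

Let $\sigma:=K\xi-\mathrm{sat}_\gamma(K\xi)$ be the part of the feedback removed by the saturation. In the sense of distributions, (10) reads

$$
w-T\sum_ku_k\theta_k\,\delta(\cdot-t_k)=\dot\xi-K\xi+\sigma.
$$

By (6) and Lemma 4,

$$
y_w-y=(sGHP)\,\xi+G\sigma.\tag{30}
$$

Let $m=\lfloor\varepsilon\Lambda\rfloor$ with $\varepsilon\le1$. From $\Lambda\le\Lambda_3$ and $\Lambda\le\Lambda_2$, respectively,

$$
\sqrt{m^3d}\le\sqrt\varepsilon\,m,\qquad m^3d\le\varepsilon^3\ell^2.\tag{31}
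$$

By Minkowski's inequality and Lemmas 3 and 4, the first term of (30) has RMS value at most

$$
C\sqrt T\,e^{-(c_1-2\sqrt\varepsilon)m}.\tag{32}
$$

**Saturation is rare**

If $m=0$, then $\sigma=0$. Otherwise, set $z:=\gamma/(TB)$. Since $\|K\|\le B$, the signal $|\sigma|$ is at most the convolution of $(|\xi|-Tz)_+$ with the absolute value of the impulse response of $K$. The inequalities of Minkowski and Hölder, with Lemma 3, give

$$
\sup_t\|\sigma(t)\|_2\le CB\sqrt T\,\sup_t\mathbb P(|\xi(t)|>Tz)^{1/4}.\tag{33}
$$

We claim that this probability is at most $Ce^{-c_2\Lambda}$, with $c_2>0$ independent of $\varepsilon$, once $\varepsilon$ is small enough.

If $R\le1$, then $\ell\le2$, so (31) gives $m^3d\le4\varepsilon^3$ and $B\le Cm^3$. Thus $z\ge c/(Tm^3)\ge cN/\varepsilon^3\ge6N$ for small $\varepsilon$. Also,

$$
z\ln(1/q)\ge c\Lambda_1^4/m^3\ge c\Lambda.
$$

The claim follows from (26).

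If $R>1$, choose $\varepsilon$ with $3\varepsilon^{3/2}\le1/8$. By (31), $Bd\le Ce^{3\sqrt{m^3d}}\le CR^{1/8}$, so $z\ge cNR^{-1/8}$. Since $N=d^{-1/3}R$,

$$
\min\{z,z^2/N\}\ge cNR^{-1/4}=c\,d^{-1/3}R^{3/4}\ge c\Lambda_2.
$$

The claim follows from (25).

By (31), $B\le C\Lambda^3e^{2\varepsilon^{3/2}\Lambda}$. Now fix $\varepsilon$ so small that, in addition, $2\varepsilon^{3/2}\le c_2/8$ and $2\sqrt\varepsilon\le c_1/2$. As $m\ge\varepsilon\Lambda-1$, both (32) and (33) are at most $C\sqrt Te^{-c\Lambda}$. Since $\|G\|=1$, (30) gives (15). For the constant command $r$, we have $y_w(t)\to r$, which gives the last statement. ∎

### Proof of Corollary 1

The law (16) defines a command. Include $y_b$ in both $y$ and $y_w$, so that (15) is unchanged. Let $w^*:=r-y_b$ and $\tilde w(t):=w(t)-w^*$ for $t\ge0$. Since $\Pi_W$ is 1-Lipschitz and fixes $w^*$,

$$
\hat G_0\,|\tilde w(t+d)|\le|y(t)-y_w(t)|+\big|((g-\hat g)*\tilde w)(t)\big|+o(1),
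$$

where the last term is deterministic. As $\tilde w$ is bounded, taking RMS values and upper limits gives

$$
\Delta\,\limsup_{t\to\infty}\|\tilde w(t)\|_2\le\sup_t\|y(t)-y_w(t)\|_2.
$$

The result follows from (15) and $x=(y_w-y)-g*\tilde w+o(1)$. ∎
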